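# On the Generalization Error and Maximal Leakage of Label-Invariant Private Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typicality bounds for private learning algorithms assume that the order of the samples is ignored, and they deteriorate as the alphabet grows. We ask what happens when the names of the symbols are ignored too. First, for every data distribution, we determine the largest expected generalization error of such an $\varepsilon$-differentially private algorithm under bounded losses, up to absolute constants and an additive $O(N^{-1/2})$ term. Over all alphabets, its worst case has order $\min\{\varepsilon,N^{-1/3}\}$ once $N\varepsilon^2$ is large. Second, we prove that the maximal leakage is at most
$$2\sqrt{N\Big(\frac{\pi^2}{6}-\mathrm{Li}_2\Big(\frac{2}{e^{\varepsilon/2}+1}\Big)\Big)},$$
a private analogue of the Hardy–Ramanujan formula. This bound is attained up to $O(\log N)$ when $\varepsilon\ge\log 9$. For every smaller $\varepsilon$, its order is correct but its leading constant is not attained.

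**Index Terms.** Generalization error, differential privacy, maximal leakage, profiles, integer partitions.

## I. Introduction

Consider a dataset $S=(Z_1,\dots,Z_N)$ drawn i.i.d. from a distribution $P_Z$ on a finite alphabet $\mathcal Z$. A learning algorithm $P_{W|S}$ turns it into a hypothesis $W$ in a countable set $\mathcal W$. For a loss $\ell$, the amount of overfitting is
$$\mathrm{gen}(W,S):=\sum_{a\in\mathcal Z}P_Z(a)\,\ell(W,a)-\frac1N\sum_{i=1}^N\ell(W,Z_i).$$
For $\sigma$-sub-Gaussian losses, mutual information controls its mean [3] and maximal leakage controls its tails [4]:
$$|\mathbf E[\mathrm{gen}]|\le\sqrt{\frac{2\sigma^2I(S;W)}{N}},\qquad \mathbf P(|\mathrm{gen}|\ge\eta)\le2\exp\Big(\mathcal L(S\to W)-\frac{N\eta^2}{2\sigma^2}\Big).\tag{1}$$

Rodríguez-Gálvez, Bassi and Skoglund [2] and Liu, Shiu, Wang and Gündüz [1] bound these information measures by combining privacy with a symmetry: the algorithm sees only the type of $S$. For $1/N<\varepsilon\le1$, the leakage bound of [1] is $(|\mathcal Z|-1)\log(e(N\varepsilon+1))$. It gives no guarantee once $|\mathcal Z|$ is comparable to $N$.

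Many procedures designed for large alphabets have a second symmetry, in that renaming the symbols does not affect their output. Examples are estimators of entropy, support size and unseen mass, rules that tune a smoothing parameter from counts of counts, and releases of password frequency lists [6]. Such an output can still cause overfitting, because an analyst who knows something about $P_Z$ can match counts to symbols. We therefore ask: *how much can a private algorithm overfit, and how much can it leak, if it ignores the labels?*

The accuracy of private label-invariant releases was studied in [6]–[8]. The discretization of Suresh [7] and the packing of Manurangsi [8] indicate the order of the leakage, but not its constant. Information measures of the unlabeled counts were studied without privacy in [10], [11], and the square-root binning we use is standard in that literature. Remark 2 explains what [10] already implies for generalization. The worst-case leakage of private algorithms with no symmetry was found in [15].

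We give two answers. Section III characterizes the expected generalization error for each $P_Z$, with no logarithmic loss. Section IV finds the leading constant of the maximal leakage for $\varepsilon\ge\log9$, and shows that the formula stops being exact at precisely that point.

### Notation

Logarithms are natural, $p_a:=P_Z(a)$, and $\mathrm{Li}_2(x):=\sum_{j\ge1}x^j/j^2$. The letters $c,C,C_0$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants. Total variation distance is $\mathrm{TV}$, and $[x]_+:=\max\{x,0\}$.

## II. Preliminaries

### A. Types and Profiles

Let $T_a$ be the number of occurrences of $a$ in $S$.

**Definition 1.** The *profile* $\Phi(S)$ is the list of nonzero counts $T_a$ in nonincreasing order. An algorithm is *label-invariant* if $P_{W|S=s}$ depends on $s$ only through $\Phi(s)$.

No invariance is imposed on the loss or on $P_Z$.

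A profile is a partition of $N$. We identify a partition $\lambda=(\lambda_1,\lambda_2,\dots)$ with its diagram $\{(i,j):1\le j\le\lambda_i\}$, so that $|\lambda\triangle\mu|=\sum_i|\lambda_i-\mu_i|$. A *corner* is a cell whose removal leaves a diagram. The set of corners of $\lambda$ is $\mathcal C(\lambda)$, and $\mathsf c(\lambda):=|\mathcal C(\lambda)|$.

### B. Differential Privacy

**Definition 2.** An algorithm is *$\varepsilon$-DP* if $P_{W|S}(w|s)\le e^\varepsilon P_{W|S}(w|s')$ for all $w$ and all $s,s'$ that differ in one sample. The value $\varepsilon=\infty$ imposes no constraint.

Replacing a sample changes the profile in at most two cells. Conversely, any two profiles $\lambda,\mu$ are realized by datasets that differ in $|\lambda\triangle\mu|/2$ samples. For $\varepsilon<\infty$, a label-invariant $\varepsilon$-DP algorithm therefore satisfies
$$P(w|\lambda)\ge r^{|\lambda\triangle\mu|}P(w|\mu),\qquad r:=e^{-\varepsilon/2}.\tag{2}$$

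## III. Average Generalization Bounds

Let $G^*(P_Z,N,\varepsilon)$ be the supremum of $|\mathbf E[\mathrm{gen}(W,S)]|$ over label-invariant $\varepsilon$-DP algorithms and losses with values in $[0,1]$. By symmetry, the expected empirical loss is $\mathbf E[\ell(W,Z_1)]$. Optimizing $\ell(\cdot,a)$ separately for each $a$ gives the known identity (cf. [20])
$$\sup_\ell|\mathbf E[\mathrm{gen}]|=\sum_ap_a\tau_a,\qquad\tau_a:=\mathrm{TV}(P_{W|Z_1=a},P_W).\tag{3}$$

Our main tool says that one count is hard to locate in a multiset containing many similar counts. It adapts the privacy-blanket decomposition of [13]; see [14] for related bounds on permutation mixtures.

**Lemma 1.** Let $(X_b)$ be finitely many independent integer-valued random variables, and let $\Psi$ be the multiset of their values. Suppose $P_{X_b}\ge\theta_bQ$ pointwise, where $Q$ is a distribution, $\theta_b\in[0,1]$, and $\Theta:=\sum_b\theta_b>0$. If $\mathbf E[g(X_a)]=0$ and $g$ vanishes outside the support of $Q$, then
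$$\mathbf E\big|\mathbf E[g(X_a)\mid\Psi]\big|\le\Bigg(\frac2\Theta\sum_{x:Q(x)>0}\frac{g(x)^2P_{X_a}(x)^2}{Q(x)}\Bigg)^{1/2}.$$

Lemma 1 is proved in Appendix A.

We group symbols whose expected counts are within a few standard deviations of each other. For $j\ge0$, define the bin $\mathcal B_j$ and its mass $m_j$ by
$$\mathcal B_j:=\{a:p_a>0,\ j^2\le Np_a<(j+1)^2\},\qquad m_j:=P_Z(\mathcal B_j).$$
With $\bar\varepsilon:=\min\{\varepsilon,1\}$, set
$$h(x):=\min\{\bar\varepsilon x,\sqrt{x/N}\},\qquad\Gamma:=\sum_{j\ge0}h(m_j).$$

**Theorem 2.** For every finite alphabet, every $P_Z$, every $N\ge1$ and every $\varepsilon\in(0,\infty]$,
$$c\,\Gamma-C\min\{\varepsilon,N^{-1/2}\}\le G^*(P_Z,N,\varepsilon)\le C\,\Gamma.$$

*Proof sketch.* After Poissonization, Lemma 1 shows that an entire bin contributes $O(\sqrt{m_j/N})$ to (3), as a single symbol of mass $m_j$ would. Privacy also caps this contribution at $\bar\varepsilon m_j$. For the converse, we release one noisy bit per bin, indicating whether the counts near $j^2$ are higher than expected. ∎

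The two directions are proved in Appendices B and C.

**Corollary 3.** If $\min\{N\varepsilon^2,|\mathcal Z|,N\}\ge C_0$, then
$$\sup_{P_Z}G^*(P_Z,N,\varepsilon)\asymp\min\Big\{\varepsilon,\ \sqrt{|\mathcal Z|/N},\ N^{-1/3}\Big\}.$$
The upper bound holds without this condition.

*Proof.* If $J$ bins are nonempty, Cauchy–Schwarz gives $\Gamma\le\min\{\varepsilon,\sqrt{J/N}\}$. Clearly $J\le|\mathcal Z|$. Also $\sum_{j<J}j^2\le N$, so $J\le1+(3N)^{1/3}$.

Conversely, take $J=\lfloor\min\{|\mathcal Z|,(N/4)^{1/3}\}\rfloor$ and $p_a\propto(J+a)^2$ for $a=1,\dots,J$. The numbers $\sqrt{Np_a}$ are at least $1$ apart, so the symbols occupy different bins. Since $p_a\ge1/(4J)$, we get $\Gamma\ge\frac14\min\{\bar\varepsilon,\sqrt{J/N}\}$. For large $C_0$, this dominates the subtracted term in Theorem 2. ∎

**Remark 1.** The subtracted term cannot be dropped. If $P_Z$ is uniform, then $W$ is independent of $Z_1$. In that case $G^*=0$, whereas $\Gamma=\min\{\varepsilon,N^{-1/2}\}$.

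**Remark 2.** The closest bound we can derive from earlier work uses the tilting idea of Grünwald and Mehta [12]. For a $\sigma$-sub-Gaussian loss and $t\in\mathbb R$, let $Q_w(a)\propto p_ae^{-t\ell(w,a)}$. Then
$$\mathbf E\big[e^{tN\,\mathrm{gen}-Nt^2\sigma^2/2}\big]\le\sum_{\lambda,w}P(w|\lambda)\,Q_w^{\otimes N}(\Phi=\lambda)\le\sum_\lambda\sup_QQ^{\otimes N}(\Phi=\lambda)=:e^{R_N}.$$
Here $R_N$ is the worst-case pattern redundancy, which is $N^{1/3}$ up to logarithmic factors [10]. This gives the rate $N^{-1/3}\,\mathrm{polylog}\,N$, even with high probability. For the expected error under bounded losses, Theorem 2 removes the logarithms, adapts to $P_Z$ and $\varepsilon$, and supplies a converse.

## IV. Maximal Leakage Bounds

**Definition 3** ([5]). The *maximal leakage* is
$$\mathcal L(S\to W):=\log\sum_w\max_{s:P_S(s)>0}P_{W|S}(w|s).$$
Let $L^*(N,\varepsilon)$ be its supremum over all finite alphabets, all $P_Z$, and all label-invariant $\varepsilon$-DP algorithms.

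### A. General Algorithms

Without privacy, the algorithm can output the profile itself. Hence $e^{L^*(N,\infty)}$ is the number of partitions of $N$, and the Hardy–Ramanujan formula [9] gives
$$L^*(N,\infty)=\pi\sqrt{2N/3}-\log N+O(1).$$

### B. Differentially Private Algorithms

For $0<\varepsilon<\infty$, define
$$\rho:=\frac r{1+r},\qquad u:=1-2\rho=\frac{1-r}{1+r}=\tanh\frac\varepsilon4,\qquad A:=\frac{\pi^2}6-\mathrm{Li}_2(2\rho).$$
For a real function $g$ on partitions, put
$$\mathsf Dg(\nu):=(1-r)^{-\mathsf c(\nu)}\sum_{I\subseteq\mathcal C(\nu)}(-r)^{|I|}g(\nu\setminus I).$$

**Lemma 4.** If $g\ge1$ on the partitions of $N$, then
$$e^{L^*(N,\varepsilon)}\le\sum_{|\nu|\le N}u^{\mathsf c(\nu)}\big(\mathsf Dg(\nu)\big)^2.$$

The proof is in Appendix D. It uses the Cauchy–Schwarz argument that bounds the diversity of a positive definite metric space by its magnitude [17]. Since $\mathsf D1=1$, the simplest choice of $g$ counts partitions with a discount of $\tanh(\varepsilon/4)$ per corner.

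**Theorem 5.**

(a) For all $N\ge1$ and $\varepsilon>0$,
$$L^*(N,\varepsilon)\le2\sqrt{AN}.$$

(b) For fixed $\varepsilon\ge\log9$, as $N\to\infty$,
$$L^*(N,\varepsilon)\ge2\sqrt{AN}-\log N-O(1).$$

(c) For fixed $0<\varepsilon<\log9$,
$$c\sqrt A\le\liminf_{N\to\infty}\frac{L^*(N,\varepsilon)}{\sqrt N}\le\limsup_{N\to\infty}\frac{L^*(N,\varepsilon)}{\sqrt N}<2\sqrt A.$$

*Proof sketch.* Part (a) is Lemma 4 with $g=1$. For (b), we find weights $\beta(\mu)$ such that $\beta(\mu)r^{|\lambda\triangle\mu|}$ sums to one over $\mu$ for every $\lambda$. They are positive when $\rho\le1/4$, that is, when $\varepsilon\ge\log9$, and they have a product generating function. For $\rho>1/4$, a staircase pattern of suitable length receives negative weight. Rewarding this pattern in $g$ at order $\sqrt N$ locations lowers the bound of Lemma 4 exponentially in $\sqrt N$. ∎

The three parts are proved in Appendices D, E and F. The mechanism in (b) has the tight-constraints form of [16]. Its normalization is an inclusion–exclusion over cubes, of the kind used for growth series in [18], and the value $1/4$ is Shearer's threshold for paths [19].

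Consider the large-alphabet setting of [1], with $N=10^7$ and $|\mathcal Z|=10^6$. The upper bounds on the leakage, in nats, are as follows.

| Assumptions | $\varepsilon=1$ | $\varepsilon=0.1$ |
|---|---|---|
| Private and permutation-invariant (the better of [1] and $N\varepsilon$) | $10^7$ | $10^6$ |
| Label-invariant ($\pi\sqrt{2N/3}$) | $8112$ | $8112$ |
| Private and label-invariant (Theorem 5) | $5127$ | $2178$ |

**Remark 3.** Since $I(S;W)\le\mathcal L(S\to W)$, part (a) can be inserted into both bounds in (1), on any alphabet. For fixed $\varepsilon$ this yields the rate $N^{-1/4}$, and parts (b) and (c) show that no worst-case leakage bound can yield a better one. The true rate for bounded losses is $N^{-1/3}$, by Corollary 3.

## V. Concluding Remarks

Label invariance gives guarantees that hold uniformly over all alphabets. Overfitting is governed by the masses of statistically distinguishable groups of symbols, and leakage is governed by the corners of the profile.

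For $\varepsilon<\log9$ we have determined the leakage only up to an absolute factor, and we have not shown that $L^*/\sqrt N$ converges there. The constants in Theorem 2 are not optimized. We also do not know whether the logarithms in the tail bound of Remark 2 can be removed.

## Appendix A: Proof of Lemma 1

Mark each $b\ne a$ independently with probability $\theta_b$. Draw $X_b$ from $Q$ if it is marked, and from the normalized remainder $P_{X_b}-\theta_bQ$ otherwise. Let $M$ be the number of marks, and condition on the marks and on the unmarked values $X_b$, $b\neq a$.

Any function $F(\Psi)$ with $|F|\le1$ is now a symmetric function of $X_a$ and the $M$ marked values. Let $Y_0,\dots,Y_M$ be i.i.d. from $Q$, and put $\gamma:=gP_{X_a}/Q$, so that $\mathbf E[\gamma(Y_0)]=0$. By change of measure and symmetry, the conditional expectation of $F\,g(X_a)$ equals
$$\mathbf E\Big[F(Y_0,\dots,Y_M)\frac1{M+1}\sum_{i=0}^M\gamma(Y_i)\Big]\le\sqrt{\frac{\mathbf E[\gamma(Y_0)^2]}{M+1}}.$$
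Moreover,
$$\mathbf E\frac1{M+1}=\int_0^1\prod_{b\ne a}(1-\theta_bt)\,dt\le\min\Big\{1,\frac1{\Theta-\theta_a}\Big\}\le\frac2\Theta.$$
Apply Jensen's inequality, and take $F$ to be the sign of $\mathbf E[g(X_a)\mid\Psi]$. ∎

## Appendix B: Proof of the Upper Bound in Theorem 2

Privacy gives $\tau_a\le1-e^{-\varepsilon}\le\bar\varepsilon$. By (3), it suffices to show that for each $j$,
$$N\sum_{a\in\mathcal B_j}p_a\tau_a\le C\sqrt{Nm_j}.\tag{4}$$

*Poissonization.* Extend $S$ to an infinite i.i.d. sequence, and let $n\sim\mathrm{Poi}(2N)$ be independent. The counts $X_a$ in the first $n$ samples are independent Poisson variables with means $y_a:=2Np_a$. Write $\pi_y$ for the Poisson law with mean $y$, let $\Psi$ be the multiset of the counts, and set
$$e_a:=\mathbf E\big|\mathbf E[X_a-y_a\mid\Psi]\big|.$$

For $E\subseteq\mathcal W$, let $Y:=\mathbf 1\{n\ge N,\ W\in E\}$. The samples after the $N$-th are independent of $W$, so
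$$\mathbf E[Y(X_a-np_a)]=\mathbf P(n\ge N)\,Np_a\big(P_{W|Z_1=a}(E)-P_W(E)\big).$$
Given all the counts, the first $n$ samples are uniformly ordered. By label invariance, $\mathbf E[Y\mid(X_b)_b]$ is therefore a function of $\Psi$. Using $\mathbf P(n\ge N)\ge1/2$ and $\mathbf E|n-2N|\le\sqrt{2N}$, we obtain
$$\tfrac12Np_a\tau_a\le e_a+p_a\sqrt{2N}.$$
Since $m_j\le\sqrt{m_j}$, (4) will follow from $\sum_{a\in\mathcal B_j}e_a\le C\sqrt{Nm_j}$.

*Bins with $j\ge1$.* Put $y_-=2j^2$ and $y_+=2(j+1)^2$, and let $q:=\min\{\pi_{y_-},\pi_{y_+}\}$ pointwise. The map $y\mapsto\pi_y(x)$ is unimodal, so $\pi_{y_b}\ge q$ for all $b\in\mathcal B_j$.

For $y,y'\in[y_-,y_+]$ we have $\xi:=(y-y')^2/y'\le18$ and $y/y'\le4$. Since $\pi_y^2/\pi_{y'}=e^\xi\pi_{y^2/y'}$,
$$\sum_x(x-y)^2\frac{\pi_y(x)^2}{\pi_{y'}(x)}=e^\xi(1+\xi)\frac{y^2}{y'}\le Cy.$$
Apply Lemma 1 with $Q=q/\|q\|_1$ and $\theta_b=\|q\|_1\mathbf 1\{b\in\mathcal B_j\}$, and use $1/q\le1/\pi_{y_-}+1/\pi_{y_+}$. This gives $e_a\le C\sqrt{y_a/|\mathcal B_j|}$. Summing over the bin by Cauchy–Schwarz gives the claim.

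*The bin $j=0$.* Here $y_a<2$. For $k\ge1$, let
$$g_k(x):=(k-y_a)\Big(\mathbf 1\{x=k\}-\frac{\pi_{y_a}(k)}{\pi_{y_a}(0)}\mathbf 1\{x=0\}\Big).$$
Each $g_k(X_a)$ has mean zero, and $\sum_kg_k(X_a)=X_a-y_a$ in $L^1$.

For $b\in\mathcal B_0$ we have $\pi_{y_b}(k)\le2\pi_{y_b}(0)$. Lemma 1 therefore applies with $Q$ uniform on $\{0,k\}$ and $\theta_b=\pi_{y_b}(k)\mathbf 1\{b\in\mathcal B_0\}$. The sum $\Theta_k$ of these weights is at most $2^kNm_0/k!$. Since $|k-y_a|\le k$,
$$\sum_{a\in\mathcal B_0}e_a\le\sum_{k\ge1}\sum_{a\in\mathcal B_0}2k\,\pi_{y_a}(k)\sqrt{2/\Theta_k}=2\sqrt2\sum_{k\ge1}k\sqrt{\Theta_k}\le C\sqrt{Nm_0}.\qquad∎$$

## Appendix C: Proof of the Lower Bound in Theorem 2

Note that $h(1)=\min\{\varepsilon,N^{-1/2}\}$. If $N\le2$, then $\Gamma\le2h(1)$ and there is nothing to prove. Assume $N\ge3$, and let $j$ range over $0\le j\le\sqrt N$.

*Windows.* Let $\mathcal I_j:=\{x\in\mathbb Z_{\ge0}:|\sqrt x-j|\le3\}$. Every integer lies in at most seven windows.

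Take $a\in\mathcal B_i$, $n\in\{N-2,N-1\}$ and $X\sim\mathrm{Bin}(n,p_a)$. Then $|\sqrt{np_a}-i|\le1$. The Chernoff bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give $\mathbf P(|\sqrt X-\sqrt{np_a}|\ge t)\le2e^{-t^2}$. Consequently
$$\mathbf P(X\notin\mathcal I_i)\le\tfrac18,\qquad\mathbf P(X\in\mathcal I_j)\le\omega_{i-j},\qquad\omega_d:=\min\{1,2e^{-[|d|-4]_+^2}\}.\tag{5}$$
Define $\bar m_j:=\sum_im_i\omega_{i-j}\ge m_j$ and $K:=\sum_{d\in\mathbb Z}\sqrt{\omega_d}<\infty$.

*The algorithm.* Consider the label-invariant statistic
$$U_j:=\sum_a\big|\{x\in\mathcal I_j:x<T_a\}\big|.$$
Adding a copy of $a$ increases $U_j$ by one if the current count of $a$ lies in $\mathcal I_j$, and otherwise leaves it unchanged. Let $T'_a$ and $U'_j$ be computed from the first $N-1$ samples. The leave-one-out Efron–Stein inequality and (5), with $n=N-2$, give $\mathrm{Var}(U_j')\le N\bar m_j$.

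Set
$$s_j:=\frac{\min\{\bar\varepsilon,(N\bar m_j)^{-1/2}\}}{56}=\frac{h(\bar m_j)}{56\,\bar m_j},$$
and let $\psi_j(x)$ be $\frac12+s_j(x-\mathbf EU_j')$ clipped to $[\frac14,\frac34]$. The algorithm outputs conditionally independent bits $W_j$ with $\mathbf P(W_j=1\mid S)=\psi_j(U_j)$.

Replacing a sample changes at most $14$ of the $U_j$, each by at most one. The probabilities of each affected bit change by a factor of at most $1+4s_j\le e^{\varepsilon/14}$. So the algorithm is $\varepsilon$-DP.

*Its generalization error.* Let $a\in\mathcal B_j$. The function $\psi_j$ is nondecreasing, and $\psi_j(U_j'+1)-\psi_j(U_j')=s_j$ whenever $s_j|U_j'-\mathbf EU_j'|\le1/8$. By (5) and Chebyshev's inequality,
$$\mathbf P(W_j=1\mid Z_N=a)-\mathbf E\psi_j(U_j')\ge s_j\Big(1-\frac18-\frac{64}{56^2}\Big)\ge\frac34s_j.$$
On the other hand,
$$\mathbf P(W_j=1)-\mathbf E\psi_j(U_j')\le s_j\mathbf P(T'_{Z_N}\in\mathcal I_j)\le s_j\bar m_j.$$
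Thus $\tau_a\ge s_j/2$ whenever $\bar m_j\le1/4$, and (3) gives
$$G^*\ge\frac1{112}\sum_{j:\bar m_j\le1/4}\frac{m_j}{\bar m_j}\,h(m_j).\tag{6}$$

The function $h$ is subadditive and satisfies $h(tx)\le\sqrt t\,h(x)$ for $0\le t\le1$. Hence $\sum_jh(\bar m_j)\le K\Gamma$, and the indices with $m_j<\bar m_j/(4K^2)$ contribute at most $\Gamma/2$ to $\Gamma$. Since $\sum_j\bar m_j\le K$, at most $4K$ indices have $\bar m_j>1/4$, and they contribute at most $4Kh(1)$. Keeping the remaining indices in (6),
$$G^*\ge\frac{\Gamma/2-4Kh(1)}{448K^2}.\qquad∎$$

## Appendix D: Proofs of Lemma 4 and Theorem 5(a)

Every function $f$ on partitions satisfies the Möbius inversion formula
$$f(\lambda)=\sum_{\nu\subseteq\lambda}\ \sum_{I\subseteq\mathcal C(\nu)}(-1)^{|I|}f(\nu\setminus I).\tag{7}$$
Indeed, the coefficient of $f(\kappa)$ is the sum of $(-1)^{|I|}$ over all sets $I$ of cells of $\lambda$ that are addable to $\kappa$. It vanishes unless $\kappa=\lambda$.

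*Proof of Lemma 4.* Assign each output $w$ to a profile $\mu$ maximizing $P(w|\mu)$. Let $\delta_\mu$ be the probability, under input $\mu$, of the outputs assigned to $\mu$. Then $\Delta:=\sum_\mu\delta_\mu\ge e^{\mathcal L(S\to W)}$.

By (2), $\sum_\mu\delta_\mu r^{|\lambda\triangle\mu|}\le1$ for every profile $\lambda$ on the given alphabet. Hence
$$\mathcal E:=\sum_{\lambda,\mu}\delta_\lambda\delta_\mu r^{|\lambda\triangle\mu|}\le\Delta.$$
For $|\nu|\le N$, put $F(\nu):=r^{N-|\nu|}\sum_{\lambda\supseteq\nu}\delta_\lambda$. We have $|\lambda\triangle\mu|=2N-2|\lambda\cap\mu|$. Applying (7) to $f(\kappa)=r^{-2|\kappa|}$ at $\lambda\cap\mu$ gives
$$\mathcal E=\sum_{|\nu|\le N}(1-r^2)^{\mathsf c(\nu)}F(\nu)^2.$$
Applying (7) to $f(\kappa)=r^{-|\kappa|}g(\kappa)$ gives
$$\Delta\le\sum_\lambda\delta_\lambda g(\lambda)=\sum_{|\nu|\le N}(1-r)^{\mathsf c(\nu)}\,\mathsf Dg(\nu)F(\nu).$$
Since $(1-r)^2/(1-r^2)=u$, Cauchy–Schwarz yields $\Delta^2\le\mathcal E\sum_{|\nu|\le N}u^{\mathsf c(\nu)}(\mathsf Dg(\nu))^2$. Now use $\mathcal E\le\Delta$. ∎

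*Proof of Theorem 5(a).* The differences $d_k:=\nu_k-\nu_{k+1}$ range over all finitely supported sequences of nonnegative integers. We have $|\nu|=\sum_kkd_k$, and row $k$ contains a corner exactly when $d_k>0$. For $t>0$, comparing a decreasing sum with an integral gives
$$\log\sum_\nu u^{\mathsf c(\nu)}e^{-t|\nu|}=\sum_{k\ge1}\log\Big(1+\frac u{e^{tk}-1}\Big)\le\frac1t\int_0^\infty\log\frac{1-2\rho e^{-x}}{1-e^{-x}}\,dx=\frac At.$$
Take $t=\sqrt{A/N}$, and draw $\nu$ with probability proportional to $u^{\mathsf c(\nu)}e^{-t|\nu|}$. Since $\mathbf 1\{|\nu|\le N\}\le e^{t(N-|\nu|)}$, Lemma 4 gives
$$L^*(N,\varepsilon)\le2\sqrt{AN}+\log\mathbf E\big[(\mathsf Dg(\nu))^2\big].\tag{8}$$
Choose $g=1$. ∎

## Appendix E: Proof of Theorem 5(b)

*The weights.* A *move* of $\mu$ is a cell that is either a corner of $\mu$ or addable to $\mu$. Two moves *conflict* if they share an edge. Define
$$\beta(\mu):=\sum_I(-\rho)^{|I|},$$
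where $I$ ranges over conflict-free sets of moves.

Each diagonal contains at most one move, and conflicting moves lie on adjacent diagonals. The conflict graph is thus a disjoint union of paths. A path on $n$ vertices contributes a factor $F_n$ to $\beta(\mu)$, where $F_0=1$, $F_1=1-\rho$ and $F_n=F_{n-1}-\rho F_{n-2}$. Because $\rho\le1/4$, induction gives $F_n\ge F_{n-1}/2>0$. Hence $\beta>0$.

The pairs $(\mu,I)$ above correspond bijectively to triples $(\nu,I,J)$ with $J\subseteq I\subseteq\mathcal C(\nu)$, through $\nu=\mu\cup I$ and $\mu=\nu\setminus J$. Suppose that $f$ decays geometrically in the size of the partition, and that $f(\nu\setminus J)=f(\nu)\prod_{b\in J}x_b$ for numbers $x_b$ attached to the cells. Then
$$\sum_\mu\beta(\mu)f(\mu)=\sum_\nu f(\nu)\prod_{b\in\mathcal C(\nu)}(1-\rho-\rho x_b).\tag{9}$$
The rearrangement is absolutely convergent, since there are $e^{O(\sqrt n)}$ partitions of $n$, each with $O(\sqrt n)$ moves.

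*The algorithm.* Fix a partition $\kappa$ and take $f(\mu)=r^{|\kappa\triangle\mu|}$. Then $x_b=r$ for $b\in\kappa$ and $x_b=1/r$ otherwise, so the factors in (9) are $1-r$ and $0$, respectively. Therefore
$$\sum_\mu\beta(\mu)r^{|\kappa\triangle\mu|}=\sum_{\nu\subseteq\kappa}r^{|\kappa|-|\nu|}(1-r)^{\mathsf c(\nu)}=1,$$
where the last step is (7) applied to $r^{-|\cdot|}$.

Let $\lambda^-:=(\lambda_2,\lambda_3,\dots)$. On profile $\lambda$, output $\mu$ with probability $\beta(\mu)r^{|\lambda^-\triangle\mu|}$. Replacing a sample changes $\lambda^-$ in at most two cells, so this algorithm is $\varepsilon$-DP.

Take $|\mathcal Z|\ge N$ and $P_Z$ of full support. Every $\mu$ with $|\mu|+\mu_1\le N$ equals $\lambda^-$ for the profile $\lambda=(N-|\mu|,\mu_1,\mu_2,\dots)$. Hence
$$e^{L^*(N,\varepsilon)}\ge\sum_{n\le N}b_n,\qquad b_n:=\sum_{|\mu|+\mu_1=n}\beta(\mu).\tag{10}$$

*Asymptotics.* For $0<|z|<1$, apply (9) to $f(\mu)=z^{|\mu|+\mu_1}$. Here $x_b=z^{-2}$ in the first row and $x_b=z^{-1}$ elsewhere. Using $|\nu|+\nu_1=\sum_k(k+1)d_k$ and writing $y:=\rho(1+1/z)$,
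$$B(z):=\sum_nb_nz^n=\frac{(1-z)(1-\rho-\rho z^2)}{(1-yz)(1-yz^2)}\prod_{n\ge1}\frac{1-yz^n}{1-z^n}.$$
Let $z=e^{-t}$, with $t\to0$ in a sector $|\arg t|\le\vartheta<\pi/2$. The rational prefactor is asymptotic to $t/u$. Also $\prod_n(1-z^n)^{-1}\sim\sqrt{t/(2\pi)}\,e^{\pi^2/(6t)}$ by [21, Eq. (3.2)].

The function $(e^s-1)^{-1}-s^{-1}$ is bounded in the sector and tends to $-1/2$ at the origin. Since $y=2\rho+\rho t+O(t^2)$, dominated convergence gives
$$\sum_n\log(1-yz^n)=-\sum_{j\ge1}\frac{y^j}{j(e^{jt}-1)}=-\frac{\mathrm{Li}_2(y)}t-\frac12\log u+o(1)=-\frac{\mathrm{Li}_2(2\rho)}t+o(1).$$
Thus $B(e^{-t})\sim t^{3/2}e^{A/t}/(u\sqrt{2\pi})$ in every such sector.

We use Ingham's theorem in the following form [21, Theorem 1.1]. Suppose a power series converges in the unit disc, has nonnegative coefficients $b_n$, and satisfies $B(e^{-t})\sim\alpha t^se^{A/t}$ in every such sector, with $\alpha,A>0$. Then
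$$\sum_{n\le N}b_n\sim\frac{\alpha A^{s/2-1/4}}{2\sqrt\pi\,N^{s/2+1/4}}\,e^{2\sqrt{AN}}.$$
With $s=3/2$, the sum in (10) is asymptotic to $\dfrac{\sqrt A}{2\sqrt2\,\pi uN}\,e^{2\sqrt{AN}}$. ∎

## Appendix F: Proof of Theorem 5(c)

*The strict upper bound.* Under the law in (8), the differences $d_k$ are independent, with
$$\mathbf P(d_k=x)=\frac{u^{\mathbf 1\{x>0\}}\theta_k^x}{Y(\theta_k)},\qquad\theta_k:=e^{-tk},\qquad Y(\theta):=1+\frac{u\theta}{1-\theta}.$$

The operator $\mathsf D$ integrates against a signed product measure of total mass one on bits $\zeta_k$, where $\zeta_k=1$ removes the corner of row $k$. If $d_k=0$, then $\zeta_k=0$. Otherwise the values $0$ and $1$ have weights $1/(1-r)$ and $-r/(1-r)$. After the removals, the $k$-th difference is $d_k-\zeta_k+\zeta_{k+1}$.

For $q\ge1$, let $\chi_k:=\mathbf 1\{d_k=\dots=d_{k+q-1}=1\}$. Then $\mathsf D\chi_k$ involves only the differences and bits indexed by $k,\dots,k+q$, and $|\mathsf D\chi_k|\le u^{-q-1}$. Its mean is a continuous function of $(\theta_k,\dots,\theta_{k+q})\in(0,1)^{q+1}$. Let $f_q$ be the value of this function when all arguments equal $\theta=1/2$. We claim that $f_q<0$ for some $q$.

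Up to the factor $1/Y(\theta)$, the joint signed weight of $(\zeta_k,\,d_k-\zeta_k)$ is

- $1$ at $(0,0)$;
- $(1-\rho)\theta^x$ at $(0,x)$ for $x\ge1$;
- $-\rho\theta^{x+1}$ at $(1,x)$ for $x\ge0$.

The new $k$-th difference equals one exactly when $d_k-\zeta_k=1-\zeta_{k+1}$. Hence
$$f_q=(1,1)M^qv,\qquad M=\frac1{Y(\theta)}\begin{pmatrix}(1-\rho)\theta&1\\-\rho\theta^2&-\rho\theta\end{pmatrix},$$
where $v$ is the signed marginal of one bit. The formula extends to $q=0$ with $f_0=1$.

The matrix $M$ has trace $u\theta/Y$ and determinant $(\rho\theta/Y)^2$. Since $\rho>1/4$, its eigenvalues are $(\rho\theta/Y)e^{\pm i\varphi}$, where $\cos\varphi=u/(2\rho)\in(0,1)$. So $f_q=R(\rho\theta/Y)^q\cos(q\varphi+\varphi_0)$ for some $R>0$ and $\varphi_0$. As $0<\varphi<\pi/2$, some $f_q$ is negative. Fix this $q$.

By continuity, there is an interval around $1/2$ such that $\mathbf E[\mathsf D\chi_k]\le f_q/2$ whenever $\theta_k,\dots,\theta_{k+q}$ all lie in it. Since $t=\sqrt{A/N}$, for large $N$ we can choose at least $c_\varepsilon\sqrt N$ disjoint blocks $\{k,\dots,k+q\}$ with this property, where $c_\varepsilon>0$.

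Let $g:=\prod_k(1+\eta\chi_k)\ge1$, with the product over the first indices of these blocks and with $\eta:=-f_qu^{2q+2}/2>0$. The blocks are disjoint, so $\mathsf Dg=\prod_k(1+\eta\mathsf D\chi_k)$ and the factors are independent. Each has second moment at most
$$1+\eta f_q+\eta^2u^{-2q-2}=1-\tfrac14f_q^2u^{2q+2}<1.$$
Substituting into (8) gives $L^*\le(2\sqrt A-c'_\varepsilon)\sqrt N$ for some $c'_\varepsilon>0$ and all large $N$.

*The lower bound.* We use a dyadic packing in the manner of [8]. Let $H\ge0$ be the least integer with $2^H\varepsilon\ge1$, and put
$$n:=\Big\lfloor\sqrt{N/\big(4(H+1)2^H\big)}\Big\rfloor.$$
For each $j=0,\dots,H$, take $n$ rectangles of width $2^j$ and height $2^{H-j}$. Place them corner to corner from lower left to upper right, in order of increasing $j$, starting in the first column and ending in the first row.

The cells above this chain, together with any subset of the rectangles, form a diagram. Its size is at most
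$$n^2\sum_{j\le j'}2^{j+H-j'}\le2n^2(H+1)2^H\le N/2.$$
So each such diagram equals $\lambda^-$ for some profile $\lambda$ when $|\mathcal Z|\ge N$.

For every rectangle $R$, release $|\lambda^-\cap R|$ plus independent noise with probability mass function $ur^{|x|}$ on $\mathbb Z$. The vector of counts has $\ell_1$-sensitivity at most two, so this is $\varepsilon$-DP. The noise and its shift by $2^H$ are at total variation distance at least $(1-r^{2^H})/(1+r)\ge(1-e^{-1/2})/2$. Restricting to the diagrams above gives a product of $n(H+1)$ binary-input channels, so
$$L^*\ge n(H+1)\log\Big(1+\frac{1-e^{-1/2}}2\Big).$$
It follows that $\liminf L^*/\sqrt N\ge c\sqrt{(H+1)2^{-H}}$.

Finally, $u\le\min\{1/2,2^{-H}\}$. Euler's reflection formula gives
$$A=\mathrm{Li}_2(u)+\log u\,\log(1-u)\le2u\log(e/u)\le2(H+1)2^{-H}.\qquad∎$$

## References

[1] Y. Liu, C. H. M. Shiu, L. Wang, and D. Gündüz, "On the generalization error of differentially private algorithms via typicality," arXiv:2601.08386, 2026.

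[2] B. Rodríguez-Gálvez, G. Bassi, and M. Skoglund, "Upper bounds on the generalization error of private algorithms for discrete data," *IEEE Trans. Inf. Theory*, 2021.

[3] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NeurIPS*, 2017.

[4] A. R. Esposito, M. Gastpar, and I. Issa, "Generalization error bounds via Rényi-, f-divergences and maximal leakage," *IEEE Trans. Inf. Theory*, 2021.

[5] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, 2020.

[6] J. Blocki, A. Datta, and J. Bonneau, "Differentially private password frequency lists," *NDSS*, 2016.

[7] A. T. Suresh, "Differentially private anonymized histograms," *NeurIPS*, 2019.

[8] P. Manurangsi, "Tight bounds for differentially private anonymized histograms," arXiv:2111.03257, 2021.

[9] G. H. Hardy and S. Ramanujan, "Asymptotic formulae in combinatory analysis," *Proc. London Math. Soc.*, 1918.

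[10] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Tight bounds for universal compression of large alphabets," *IEEE ISIT*, 2013.

[11] Y. Hao and A. Orlitsky, "Profile entropy: A fundamental measure for the learnability and compressibility of distributions," *NeurIPS*, 2020.

[12] P. D. Grünwald and N. A. Mehta, "A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity," *ALT*, 2019.

[13] B. Balle, J. Bell, A. Gascón, and K. Nissim, "The privacy blanket of the shuffle model," *CRYPTO*, 2019.

[14] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv preprint, 2024.

[15] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, P. Degano, and C. Palamidessi, "Differential privacy: On the trade-off between utility and information leakage," arXiv:1103.5188, 2011.

[16] E. ElSalamouny, K. Chatzikokolakis, and C. Palamidessi, "Generalized differential privacy: Regions of priors that admit robust optimal mechanisms," in *Horizons of the Mind*, Springer, 2014.

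[17] M. W. Meckes, "Positive definite metric spaces," *Positivity*, 2013.

[18] B. Okun and R. Scott, "Growth series of CAT(0) cubical complexes," *Topology Proc.*, 2019.

[19] J. B. Shearer, "On a problem of Spencer," *Combinatorica*, 1985.

[20] I. M. Alabdulmohsin, "Algorithmic stability and uniform generalization," *NeurIPS*, 2015.

[21] K. Bringmann, C. Jennings-Shaffer, and K. Mahlburg, "On a Tauberian theorem of Ingham and Euler–Maclaurin summation," arXiv:1910.03036, 2019.
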